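# Nonparametric Bayes from scores alone: martingale posteriors with valid uncertainty for density-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based martingale posteriors quantify uncertainty about a density, and about the clustering it induces, using only samples and score evaluations from a fitted model. We show that such uncertainty can be valid even when the model is too large for its Fisher information to be inverted. We give a predictive resampling scheme that is an exact martingale, uses two score evaluations per imputed observation, and never forms a matrix. In smooth infinite-dimensional models, its martingale posterior merges in total variation with the exact Bayesian posterior under a Gaussian process prior. The two therefore agree asymptotically on every clustering functional. For log-linear autoregressive flows of infinite width, credible balls for the cluster tree and for the level set clustering have at least nominal asymptotic coverage, and intervals for linear functionals are efficient. The ball for the tree has near-minimax radius and requires a near-linear number of score evaluations per draw. Deterministic step sizes cannot give the unpreconditioned scheme these properties simultaneously.

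## 1 Introduction

The *martingale posterior distribution* (MPD; Fong et al., 2023) replaces Markov chain Monte Carlo with the simulation of unseen data. In its score-based form (Holmes and Walker, 2023; Cui and Walker, 2025), one repeatedly samples from the current model and takes a gradient step. Bariletto and Walker (2026) observed that this is feasible for large neural density estimators, and combined it with *density-based clustering* (DBC) to obtain posterior samples of a clustering in minutes. They proved contraction, conditionally on a sup-norm rate for the baseline estimator. They left open explicit rates, guarantees beyond level set clustering, and frequentist coverage.

Contraction does not say whether the reported uncertainty has the right size, since a point mass at a consistent estimator also contracts. In fixed dimension, calibration is well understood. Fong and Yiu (2024) obtain a weak Bernstein–von Mises theorem by multiplying each score by the inverse Fisher information, and Xu et al. (2026) apply an estimate of that inverse at the end of the path. Wang et al. (2026) obtain conservative coverage for finite-dimensional, root-$n$ functionals by bagging.

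These results do not reach the setting of DBC. There the model has more parameters than observations, the Fisher information cannot be stored, and the clusters are not estimable at rate $n^{-1/2}$. Experiments report miscalibration both for neural networks (Zhumekenov et al., 2026) and for kernel predictives (Christensen et al., 2026). The theory of posterior level set clustering has focused on consistency (Buch et al., 2024; Li and Wade, 2026), while confidence sets for level sets and cluster trees rely on bootstrapping kernel estimators (Kim et al., 2016; Chen et al., 2017).

In this article, we show that samples and scores suffice to reproduce a nonparametric Bayesian analysis. We modify the score update at a constant-factor cost, and prove that the resulting MPD is close in total variation to a Gaussian process posterior on an infinite-dimensional space. The prior does not wash out in this setting: changing its scale by any amount gives a mutually singular posterior. We then prove frequentist coverage for the induced clusterings. To our knowledge, these are the first results of either kind for a first-order martingale posterior in a nonparametric density model.

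Several ingredients have precedents. Natural gradient descent is known to be related to Gaussian filtering (Ollivier, 2018). Solving a Newton system by stochastic iteration is done by Agarwal et al. (2017), and our solver is a variant of the accelerated, tail-averaged method of Jain et al. (2018). Laplace approximations governed by an effective dimension are studied by Spokoiny (2023). Coverage through the comparison of posterior and sampling covariances appears in Knapik et al. (2011) and Yang et al. (2017). The main new step is a telescoping likelihood ratio between the imputed sequence and an exchangeable one. It controls an infinite horizon and supplies its own localization.

Section 2 describes the scheme, Section 3 gives the general theory, Section 4 applies it to autoregressive flows, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methodology

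We keep the two stages of Bariletto and Walker (2026) and change only the first:

1. *Density uncertainty*: starting from a baseline estimate, obtain independent draws of the density by predictive resampling.
2. *Clustering uncertainty*: apply a DBC procedure to each draw.

### 2.1 Density uncertainty

Let $H$ be a separable Hilbert space of weights, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For a finite network, $H$ is Euclidean. In infinite dimensions, independent Gaussian weights do not belong to $H$. The parameter space is therefore a separable Banach space $(B,\|\cdot\|)$ that contains $H$ densely and continuously and carries the standard Gaussian measure of $H$. One should think of $\|\cdot\|$ as a sup norm on network outputs. As usual, $B^*\subseteq H\subseteq B$, and $\langle w,v\rangle$ is defined for $w\in B^*$ and $v\in B$. For an operator or bilinear form $T$, we write $T[u,v]=\langle Tu,v\rangle$ and $T[v]=T[v,v]$. Scalars stand for multiples of the identity.

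Let $\{f_\theta:\theta\in B\}$ be positive densities on $\mathcal X\subseteq\mathbb R^p$, with distributions $F_\theta$. Put
$$
s(y;\theta)=\nabla_\theta\log f_\theta(y)\in B^*,\qquad J(y;\theta)=-\nabla^2_\theta\log f_\theta(y),\qquad I_\theta=\mathbb E_\theta[s\otimes s].
$$

Fix $\tau>0$ and $\omega\in(0,1/3)$. Start from $k_0=n$ and a baseline $\theta_0$. Given $k=k_m$ and $\theta=\theta_m$, set
$$
\ell=2\lceil k^{2/3}/2\rceil,\quad \rho=\frac1{\tau^2(k+\ell)},\quad \eta=\frac1{\log k},\quad b=k^{-\omega},\quad \gamma=\sqrt{\eta\rho b},
$$
and perform the following steps.

1. *Impute.* Draw the next $\ell$ observations $Y_1,\dots,Y_\ell$ independently from $f_\theta$, and let $S=\sum_i s(Y_i;\theta)$.
2. *Precondition.* Set $x_0=u_0=0$. For $j=1,\dots,\ell$, let $\tilde s_j$ be the score at $\theta$ of a fresh auxiliary draw from $f_\theta$, and set
$$
\begin{aligned}
x_j&=x_{j-1}+\eta\big(S-\langle\tilde s_j,x_{j-1}\rangle\tilde s_j-\rho x_{j-1}\big)+(b-\gamma)(x_{j-1}-u_{j-1}),\\
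u_j&=u_{j-1}+b(x_{j-1}-u_{j-1}).
\end{aligned}\tag{1}
$$
3. *Update.* With $\bar x=(2/\ell)\sum_{j>\ell/2}x_j$, set $k_{m+1}=k+\ell$ and $\theta_{m+1}=\theta+\bar x/k_{m+1}$.

The scheme uses two samples and two scores per imputed observation, and stores a fixed number of parameter vectors. The vector $\bar x$ approximates $(I_\theta+\rho)^{-1}S$. It is a linear function of $S$ with coefficients independent of $S$. Since $\mathbb E_\theta S=0$, the sequence $(\theta_m)$ is an exact martingale, whatever the quality of the approximation.

The MPD $\Pi_n$ is the law of $\theta_\infty=\lim_m\theta_m$, where we set $\theta_\infty=\theta_0$ if the limit does not exist in $B$.

**Example 1 (autoregressive flows).** Let $\mathcal X=[0,1]^p$. Let $B$ consist of the tuples $\theta=(g_1,\dots,g_p)$ with $g_i\in C([0,1]^i)$ and $\int g_i\,dx_i=0$, normed by $\|\theta\|=\sum_i\|g_i\|_\infty$. Define
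$$
f_\theta(x)=\prod_{i=1}^p\frac{\exp g_i(x_{1:i})}{\int_0^1\exp g_i(x_{1:i-1},t)\,dt}.
$$
The conditional distribution functions form a triangular normalizing flow, and sampling and scoring require only one-dimensional integrals. Let $H$ consist of the tuples with components in the Sobolev space $H^\alpha$, $\alpha>p/2$, under any Hilbert norm equivalent to the Sobolev norm. This describes infinitely wide conditioners that are linear in their trainable weights and have a kernel of Matérn type. Every strictly positive density in $H^\alpha([0,1]^p)$ equals $f_\theta$ for some $\theta\in H$: take the centered logarithms of its conditional densities.

### 2.2 Clustering uncertainty

Let $\mathcal C_c(f)$ be the collection of path-connected components of $\{f\ge c\}$. For a fixed level $c$, we use the discrepancy of Bariletto and Walker (2026),
$$
d_c(f,f')=\min_\pi\sum_j\lambda\big(C_j\triangle C'_{\pi(j)}\big).
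$$
Here $\lambda$ is Lebesgue measure and $\pi$ ranges over matchings of $\mathcal C_c(f)$ with $\mathcal C_c(f')$. We set $d_c=\infty$ if the numbers of clusters differ.

The clusters at all levels form the *cluster tree*. Let $m_f(x,x')$ be the supremum of the levels at which $x$ and $x'$ share a cluster. Trees are compared through the merge distortion metric (Eldridge et al., 2015),
$$
d_{\rm tree}(f,f')=\sup_{x,x'}|m_f(x,x')-m_{f'}(x,x')|=\|f-f'\|_\infty.
$$
The last equality holds because $f\mapsto m_f$ is 1-Lipschitz and $m_f(x,x)=f(x)$.

For a discrepancy $d$ and $a\in(0,1)$, the *credible ball* is $\{f:d(f,f_{\theta_0})\le R_n\}$, where $R_n$ is the $(1-a)$-quantile of $d(f_\theta,f_{\theta_0})$ under $\Pi_n$. This is the population analogue of the credible ball of Wade and Ghahramani (2018).

## 3 Theoretical guarantees

We first describe the MPD for an arbitrary baseline. We then compare it with a Bayesian posterior, and finally study its coverage.

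**Assumption 1.** There is $\nu\in(0,\omega)$ such that, for each $M$, the following hold with a constant $C_M$ whenever $\|\theta\|,\|\theta'\|\le M$.

- (a) For every $y$, the first three Fréchet derivatives of $\theta\mapsto\log f_\theta(y)$ on $B$ exist and have norm at most $C_M$.
- (b) $I_{\theta'}\preceq(1+C_M\|\theta-\theta'\|)I_\theta$.
- (c) If $\rho\in(0,1]$ and $G\sim N(0,(I_\theta+\rho)^{-1})$, then $\mathbb E\|G\|^2\le C_M\rho^{-\nu}\log(e/\rho)$. If $G$ is standard Gaussian, then $\mathbb E\|G\|^2\le C_M$.

Conditions (a) and (b) are smoothness requirements. Condition (c) says that at most about $n^\nu$ directions are resolved by $n$ observations. Any $\nu<1/3$ is allowed by a suitable choice of $\omega$. The eigenvalues of $I_\theta$ may accumulate at zero, and the log-likelihood need not be concave.

**Theorem 1.** *Suppose Assumption 1 holds and $\|\theta_0\|\le M$. Let*
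$$
\Gamma_0=N\big(\theta_0,(nI_{\theta_0}+\tau^{-2})^{-1}\big),\qquad \varepsilon_n=n^{-(1-3\nu)/6}(\log n)^C,\qquad r(k)=Ck^{-(1-\nu)/2}\log k.
$$
*There are $C$ and $n_0$, depending only on $\nu,\omega,\tau$ and $C_{M+1}$, such that for $n\ge n_0$:*

- *(i) With probability at least $1-\varepsilon_n$, the limit $\theta_\infty$ exists and $\|\theta_m-\theta_\infty\|\le r(k_m)$ for all $m$.*
- *(ii) $d_{\rm TV}(\Pi_n,\Gamma_0)\le\varepsilon_n$.*
- *(iii) The law of the entire imputed sequence is within $\varepsilon_n$ in total variation of the exchangeable law $\int F_\theta^\infty\,\Gamma_0(d\theta)$.*

The bounds in Theorem 1 do not involve the number of parameters. The algorithm never draws a Gaussian variable. Nevertheless, in the directions that the data have not resolved, its output has the prior variance $\tau^2$. This variance is generated by imputed observations far in the future, through the decay of the damping $\rho$.

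We now let $X_1,\dots,X_n$ be i.i.d. from $F_*$, with density $f_*$.

**Assumption 2.** For each $M$, all $y$ and all $\|\theta\|,\|\theta'\|\le M$,
$$0\preceq J(y;\theta')\preceq(1+C_M\|\theta-\theta'\|)J(y;\theta).$$
Moreover, $f_*=f_{\theta_*}$ with $\theta_*\in H$, and the baseline is trained with weight decay:
$$
\theta_0=\hat\theta=\arg\max_{\theta\in H}\Big\{\sum_{i=1}^n\log f_\theta(X_i)-\frac{|\theta|^2}{2\tau^2}\Big\}.
$$

Let $\Pi_n^{\rm B}$ denote the Bayesian posterior under the prior $N(0,\tau^2)$ on $B$.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$
d_{\rm TV}(\Pi_n,\Pi_n^{\rm B})=O_P(\varepsilon_n).
$$
*The same bound holds between the law of the imputed sequence and the Bayesian predictive law of $X_{n+1:\infty}$. Both posteriors contract at $\theta_*$ in $\|\cdot\|$ at rate $n^{-(1-\nu)/2}\sqrt{\log n}$.*

Total variation cannot increase under a measurable map, even one that depends on the data. Theorem 2 therefore applies to every DBC procedure, including ToMATo (Chazal et al., 2013), with no stability condition on the true clusters. The MPD of the partition of the sample, of the number of clusters, and of all co-clustering indicators jointly is within $O_P(\varepsilon_n)$ of its Bayesian counterpart.

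Agreement with a nonparametric posterior does not by itself imply coverage. For this we use discrepancies that are locally seminorms.

**Definition 1.** A discrepancy $d$ is *regular* if there are a nonzero continuous seminorm $q$ on $B$ and $\zeta>(1+\nu)/2$ such that
$$|d(f_\theta,f_{\hat\theta})-q(\theta-\hat\theta)|\le n^{-\zeta}$$
with probability tending to one, both for $\theta=\theta_*$ and for $\theta$ drawn from $\Pi_n$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\nu<1/4$, and $d$ is regular. Then*
$$
\liminf_{n\to\infty}F_*^n\big(d(f_*,f_{\hat\theta})\le R_n\big)\ge1-a.
$$

Theorem 3 holds for every fixed $\tau$. The radius is not inflated, and the target is $f_*$ itself rather than a smoothed version of it.

## 4 Applications

Throughout this section we consider Example 1, with $\nu=p/(2\alpha)<\omega<1/3$, and write
$$\delta_n=n^{-(1-\nu)/2}=n^{-(2\alpha-p)/(4\alpha)}.$$

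### 4.1 Credible sets for clusters

**Theorem 4.** *Let $f_*\in H^\alpha([0,1]^p)$ be strictly positive and let $\theta_0=\hat\theta$. If $\alpha>3p/2$, then Assumptions 1 and 2 hold. If moreover $p\ge2$ and $\alpha>2p$, then:*

- *(i) The $d_{\rm tree}$ credible ball has asymptotic coverage at least $1-a$ and radius $O_P(\delta_n\sqrt{\log n})$. Uniformly over $|\theta_*|\le M$, its coverage is at least $1-a-M/\tau-o(1)$.*
- *(ii) Statement (i) remains true if resampling stops at the first $k_m\ge n\log^6n$ and the radius is multiplied by $1+1/\log n$.*
- *(iii) Suppose that $\{f_*=c\}$ is nonempty, that $\nabla f_*\ne0$ on it, and that $f_*<c$ on $\partial\mathcal X$. Then the $d_c$ credible ball contains the true clustering with asymptotic probability at least $1-a$, and has radius $O_P(\delta_n\sqrt{\log n})$.*
- *(iv) Let $\psi$ be bounded with $\sigma_\psi^2=\operatorname{Var}_{F_*}\psi>0$. The sampling law of $\sqrt n\int\psi(f_{\hat\theta}-f_*)$ and, in probability, the MPD of $\sqrt n\int\psi(f_\theta-f_{\hat\theta})$ both converge weakly to $N(0,\sigma_\psi^2)$.*

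One collection of draws thus gives valid credible sets for the clusters, together with exact and efficient intervals for the mass of any fixed region. No rate is assumed for the baseline. The verification of Assumption 1 uses only the embedding of $H$ into the Sobolev space. Theorem 1 therefore also applies to finitely many features, with constants that depend on the norm of this embedding but not on the width.

### 4.2 Comparison with unpreconditioned scores

The scheme of Bariletto and Walker (2026) is $\theta_k=\theta_{k-1}+\eta_{n,k}s(Y_k;\theta_{k-1})$, with $Y_k\sim f_{\theta_{k-1}}$. The next result shows that tuning its step sizes cannot replace (1).

**Theorem 5.** *Let $\alpha>2p$ and $M>0$.*

- *(i) There is $c_0>0$ such that, for every sequence of estimators $\hat f$,*
$$\inf_{|\theta_*|\le M}F_*^n\big(d_{\rm tree}(\hat f,f_*)\le c_0\delta_n\big)\to0.$$

*Now run the unpreconditioned scheme with deterministic steps such that $V_n^2=\sum_k\eta_{n,k}^2\to0$.*

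- *(ii) If $V_n=o(\delta_n)$, then for any baseline that stays in a bounded subset of $B$, the worst-case coverage of the $d_{\rm tree}$ credible ball over $|\theta_*|\le M$ tends to zero.*
- *(iii) If the baseline is consistent in $\|\cdot\|$ and $\psi$ is as in Theorem 4(iv), the posterior standard deviation of $\int\psi f_\theta$ is $(c_\psi+o_P(1))V_n$, with $c_\psi>0$.*

Part (i) shows that the radius in Theorem 4(i) is minimax up to a factor $\sqrt{\log n}$. The usual schedule $\eta_0/(n+k-1)$ has $V_n\asymp n^{-1/2}$, so it falls under (ii) for every fixed $\eta_0$. By (iii), steps large enough to escape (ii) inflate the uncertainty of linear functionals by a factor of order at least $n^{\nu/2}$ along a subsequence.

## 5 Discussion

We have shown that a first-order predictive recursion can recover a nonparametric Bayesian posterior in total variation, and that the clustering uncertainty it produces is valid in the frequentist sense. The damping schedule determines the implicit prior.

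The results have limitations. They concern a modified update, which Theorem 5 motivates. Our worked example has conditioners that are linear in their weights. Multi-layer masked autoregressive flows with all weights trained are not covered, since their Fisher information need not satisfy Assumption 1(b). The procedure does not adapt to unknown smoothness, and we do not claim that the thresholds $\nu<1/3$ and $\nu<1/4$ are sharp. Finally, the guarantees are asymptotic, and the tuning sequences in (1) were chosen for the proofs and have not been tested numerically.

Natural next steps are a data-driven choice of $\tau$, and models whose unidentified directions form a curved set. In the latter case, the Gaussian laws in our likelihood ratio would have to be replaced by laws that follow that set.

---

# Supplementary Material

## A Proofs

We use standard facts on Gaussian measures: the Cameron–Martin formula, concentration of the norm, Dudley's entropy bound and Anderson's inequality (Giné and Nickl, 2016, Chapter 2). We also use their log-concavity (Borell, 1974).

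Fix $\theta$ in a bounded set and write $I=I_\theta$, $A=I+\rho$ and $D=\rho^{-\nu}\log(e/\rho)$. Assumption 1(a) permits differentiation under the integral, so $\mathbb E_\theta s=0$ and $\mathbb E_\theta J=I$. For $w$ in the unit ball of $B^*$, Assumption 1(c) gives $A^{-1}[w]=\mathbb E\langle w,G\rangle^2\le CD$ and $|w|\le C$. Hence
$$
\|v\|^2\le CD\,A[v],\qquad A^{-1}[s(y;\theta)]\le CD,\qquad \operatorname{tr}(A^{-1}I)\le CD,\qquad |s(y;\theta)|\le C.\tag{2}
$$
In particular, $I$ has at most $CD$ eigenvalues greater than or equal to $\rho$. Letting $\rho\to0$ in the first bound shows that $I$ is injective on $H$. Throughout, $n$ is sufficiently large.

### A.1 Proof of Theorem 1

We begin with the accuracy of recursion (1).

**Lemma 1.** *Let $S$ be a bounded random element of $B^*$, independent of the auxiliary draws, with $\mathbb E[S\otimes S]\preceq C\ell I$. For large $k$, the residual $e=A\bar x-S$ equals $e'+e''$, where $e',e''\in B^*$ and*
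$$
\mathbb E[e'\otimes e']\preceq k^{-10}I,\qquad \mathbb E[e''\mid S]=0,\qquad \mathbb E[e''\otimes e'']\preceq C'DI.
$$

*Proof.* Put $\xi_j=(I-\tilde s_j\otimes\tilde s_j)x_{j-1}$. These are martingale differences given $S$, and the bracket multiplying $\eta$ in (1) is $S+\xi_j-Ax_{j-1}$.

*The scalar recursion.* Let $t$ be a spectral value of $\eta A$. For large $k$, we have $\eta\rho\le t\le1/2$ and $\gamma\le b\le1/2$. Eliminating $u_j$ shows that the response $(h_j)_{j\ge0}$ of $x$ to a unit input has generating function
$$
\sum_jh_jy^j=\frac{1-(1-b)y}{P(y)},\qquad P(y)=1-(2-t-\gamma)y+\delta y^2,\qquad \delta=1-\gamma-t(1-b).
$$
Write $P(y)=(1-\mu_1y)(1-\mu_2y)$ and $1/P(y)=\sum_j\phi_jy^j$, with $\phi_{-1}=0$. Note that $\delta\ge0$, $1-\delta\ge(t+\gamma)/2$, $P(1)=tb$ and $P(-1)\ge2$.

We claim that $|\mu_i|\le1-\gamma/2$. Nonreal roots have modulus $\sqrt\delta\le1-\gamma/2$. For real roots, the numbers $1-\mu_i$ have sum $t+\gamma\le1$ and product $tb$. Each therefore lies in $(0,1]$ and is at least
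$$tb/(t+\gamma)\ge\min\{b/2,\eta\rho b/(2\gamma)\}=\gamma/2.$$

The variance formulas for a stable second-order autoregression give
$$
\sum_j\phi_j^2=\frac{1+\delta}{(1-\delta)P(1)P(-1)}\le\frac2{t^2b},\qquad \sum_j(\phi_j-\phi_{j-1})^2=\frac2{(1-\delta)P(-1)}\le\frac2t.
$$
Since $h_j=\phi_j-\phi_{j-1}+b\phi_{j-1}$,
$$
\sum_jh_j^2\le4/t+4b/t^2.\tag{3}
$$

The sequence $z_j=1-t\sum_{i<j}h_i$ solves the homogeneous second-order recursion, with $z_0=1$ and $z_1=1-t$. Thus
$$z_j=\tfrac12(\mu_1^j+\mu_2^j)+\tfrac12(\gamma-t)\phi_{j-1}.$$
We have $\phi_j=\sum_{i\le j}\mu_1^i\mu_2^{j-i}$, and one root has modulus at most $\sqrt\delta$. Hence $|\phi_j|\le(1-\sqrt\delta)^{-1}\le4/(t+\gamma)$, and
$$
|z_j|\le\min\{3,\ (j+1)(1-\gamma/2)^{j-1}\}.\tag{4}
$$

*The random recursion.* Regard $h_j$ and $z_j$ as polynomials in $\eta A$. Then
$$
x_j=A^{-1}(1-z_j)S+\eta\sum_{i\le j}h_{j-i}\xi_i,
$$
and the summands are uncorrelated. Let $K=\max_{j\le\ell}\sup_y\mathbb E\langle s(y;\theta),x_j\rangle^2$, which is finite. Independence of $\tilde s_i$ and $x_{i-1}$ gives $\mathbb E[\xi_i\otimes\xi_i]\preceq KI$. By (3) and (4),
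$$
\mathbb E[x_j\otimes x_j]\preceq C\ell A^{-1}+4K(\eta+bA^{-1}).
$$
Now (2) yields $K\le C\ell D+C(\eta+bD)K$. Since $\omega>\nu$, we have $\eta+bD\to0$, so $K\le C\ell D$.

Averaging over $j>\ell/2$ gives $e=e'+e''$ with
$$e'=-\frac2\ell\sum_{j>\ell/2}z_jS,\qquad e''=\sum_{i\le\ell}g_i\xi_i,$$
where each $g_i$ is $2/\ell$ times a difference of two of the $z_j$. The operator $g_i$ commutes with $I$ and has norm at most $12/\ell$. Hence $\mathbb E[e''\otimes e'']\preceq144KI/\ell\preceq C'DI$. Finally, $\gamma\ell\asymp k^{(1/3-\omega)/2}/\sqrt{\log k}$, so (4) gives the bound on $e'$. ∎

By density and Fatou's lemma, these quadratic form bounds extend from $v\in H$ to $v\in B$.

**Step 1: a likelihood ratio.** Let $\ell_m=k_{m+1}-k_m$ and define
$$
\Lambda_0=\tau^{-2}+nI_{\theta_0},\qquad \Lambda_{m+1}=\Lambda_m+\ell_mI_{\theta_m},\qquad \Gamma_m=N(\theta_m,\Lambda_m^{-1}).
$$
We compare two laws for an extra variable $\vartheta\in B$ and the draws in the first $m$ blocks.

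- Under $\mathbb P$, first $\vartheta\sim\Gamma_0$, and then all imputed observations are i.i.d. from $f_\vartheta$. The auxiliary draws and the updates follow the algorithm.
- Under $\mathbb Q_m$, the algorithm is run for $m$ blocks, and then $\vartheta\sim\Gamma_m$.

Each $\Lambda_m-\tau^{-2}$ is trace class and each $\theta_m-\theta_0$ lies in $B^*$. The $\Gamma_m$ are therefore mutually equivalent. Let $L_m=d\mathbb P/d\mathbb Q_m$, so that $L_0=1$.

Consider the block that starts from $\theta=\theta_m$. Write $k=k_m$, $I=I_\theta$, $v=\vartheta-\theta$ and $\Delta=\theta_{m+1}-\theta$. The densities of the auxiliary draws cancel, and the formula for $d\Gamma_m/d\Gamma_{m+1}$ gives
$$
\log\frac{L_{m+1}}{L_m}=\sum_{i=1}^\ell\log\frac{f_\vartheta}{f_\theta}(Y_i)+\frac\ell2I[v]-\Lambda_{m+1}[\Delta,v]+\frac12\Lambda_{m+1}[\Delta]-\frac{\mathcal J}2.
$$
Here $\mathcal J=\int_0^\ell\operatorname{tr}\{(\Lambda_m+tI)^{-1}I\}\,dt$ is the logarithm of the ratio of Fredholm determinants.

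Put $\tilde\Lambda=(k+\ell)A=(k+\ell)I+\tau^{-2}$, $\Xi=\Lambda_{m+1}-\tilde\Lambda$ and $U=\tilde\Lambda^{-1/2}S$. Since $\tilde\Lambda\Delta=S+e$, the increment equals $T_1+T_2+T_3+T_4$, where
$$
\begin{aligned}
T_1&=\sum_i\Big\{\log\frac{f_\vartheta}{f_\theta}(Y_i)-\langle s(Y_i;\theta),v\rangle+\tfrac12I[v]\Big\}, & T_2&=\tfrac12(|U|^2-\mathcal J),\\
T_3&=-\langle e,v\rangle+\langle U,\tilde\Lambda^{-1/2}e\rangle+\tfrac12\tilde\Lambda^{-1}[e], & T_4&=-\Xi[\Delta,v]+\tfrac12\Xi[\Delta].
\end{aligned}
$$

**Step 2: the increments before an exit time.** Let
$$\sigma=\inf\{m:\|\vartheta-\theta_m\|>r(k_m)\},$$
with the constant in $r$ chosen in Step 3. We work under $\mathbb P$ on $\{\sigma>m\}$, conditionally on $\vartheta$ and the first $m$ blocks. For the rest of this proof, $\lesssim$ hides constants and powers of $\log k$. Thus $\ell\asymp k^{2/3}$, $D\lesssim k^\nu$ and $r=r(k)\lesssim k^{(\nu-1)/2}\le k^{-1/3}$.

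Put $\chi=k^{\nu-2/3}$. Call $T$ *negligible* if $T=T'+T''$ with $\mathbb ET'=0$ and $\mathbb ET'^2+\mathbb E|T''|\lesssim\chi$. We show that all four terms are negligible. Since $\nu<1/3$,
$$
\ell r^3,\quad \ell^2D/k^2,\quad \ell^2r^2/k,\quad r\ell D/k,\quad Dr^2,\quad D^2/k\ \lesssim\ \chi.\tag{5}
$$

Uniformly in $y$, we have $f_\vartheta/f_\theta=1+O(r)$. For $s=s(Y_1;\theta)$, it follows that
$$
\mathbb E[s\otimes s]\preceq(1+Cr)I,\qquad |\langle\mathbb Es,x\rangle|\le Cr\,I[x]^{1/2}.\tag{6}
$$
As $\ell r^2\to0$, this gives $\mathbb E[S\otimes S]\preceq C\ell I$, and Lemma 1 applies. Also, $\|\theta_j-\theta\|\le2r(k_j)$ for $j\le m$, and $nr(n)+\sum_{j\le m}\ell_jr(k_j)\lesssim kr$. Assumption 1(b) therefore gives, in the order of quadratic forms,
$$
\pm\Xi\lesssim krI\preceq r\tilde\Lambda.\tag{7}
$$

*The term $T_1$.* Each summand equals $\frac12(I-J(Y_i;\theta))[v]+O(r^3)$. Since $\mathbb E_\theta J=I$ and $f_\vartheta/f_\theta=1+O(r)$, we obtain $|\mathbb ET_1|\lesssim\ell r^3$ and $\operatorname{Var}T_1\lesssim\ell r^4$.

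*The term $T_2$.* The vector $U$ is a sum of $\ell$ independent copies of $w=\tilde\Lambda^{-1/2}s$. By (2) and (6), $|w|^2\lesssim D/k$ and $|\mathbb Ew|^2\lesssim r^2/k$, and the covariance $\Sigma_w$ has operator norm $\lesssim1/k$. Hence
$$
\mathbb E|U|^2=\ell\operatorname{tr}(\tilde\Lambda^{-1}I)(1+O(r))+\ell(\ell-1)|\mathbb Ew|^2.
$$
We have $\Lambda_m+tI=\tilde\Lambda+\Xi-(\ell-t)I$. By (7), $\mathcal J$ thus differs from $\ell\operatorname{tr}(\tilde\Lambda^{-1}I)$ by a relative error $\lesssim r+\ell/k$. Therefore
$$|\mathbb ET_2|\lesssim(\ell D/k)(r+\ell/k)+\ell^2r^2/k\lesssim\chi.$$
Expanding $|U|^2$ around $\mathbb EU$ gives
$$
\operatorname{Var}|U|^2\lesssim\ell^3\Sigma_w[\mathbb Ew]+\ell(D/k)^2+\ell^2\operatorname{tr}\Sigma_w^2\lesssim\frac{\ell^3r^2+\ell D^2+\ell^2D}{k^2}\lesssim\chi.
$$

*The term $T_3$.* The contributions of $e'$ are $O(k^{-4})$ in $L^1$. The variable $\langle e'',v\rangle$ is centered, with variance $\lesssim Dr^2$. Also, $\mathbb E\tilde\Lambda^{-1}[e'']\lesssim D^2/k\lesssim\chi$.

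It remains to treat $\langle U,\tilde\Lambda^{-1/2}e''\rangle$. Its product with $1\{|U|\le1\}$ is centered and has second moment $\lesssim\chi$. Since $\mathbb E|U|^2\le1/2$ for large $k$,
$$\mathbb E\big[|U|^21\{|U|>1\}\big]\le4\operatorname{Var}|U|^2\lesssim\chi.$$
By Cauchy–Schwarz, its product with $1\{|U|>1\}$ has $L^1$ norm $\lesssim\chi$.

*The term $T_4$.* From (6) and Lemma 1,
$$
\tilde\Lambda[\mathbb E\Delta]\lesssim\ell^2r^2/k,\qquad \mathbb E[\Delta\otimes\Delta]\lesssim\ell\tilde\Lambda^{-1}I\tilde\Lambda^{-1}\preceq(\ell/k)\tilde\Lambda^{-1}.
$$
By (7), $|\Xi[x,v]|\lesssim kr\,I[x]^{1/2}I[v]^{1/2}\lesssim\sqrt k\,r^2\tilde\Lambda[x]^{1/2}$. So $\Xi[\Delta,v]$ has absolute mean $\lesssim\ell r^3$ in the sense that $|\mathbb E\,\Xi[\Delta,v]|\lesssim\ell r^3$, and its second moment is $\lesssim\ell r^4$. Finally, $\mathbb E|\Xi[\Delta]|\lesssim r\,\mathbb E\tilde\Lambda[\Delta]\lesssim r\ell D/k$.

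By (5), all four terms are negligible. We also have
$$\sum_mk_m^{\nu-2/3}\log^Ck_m=O\Big(\int_n^\infty k^{\nu-4/3}\log^Ck\,dk\Big)=O(n^{\nu-1/3}\log^Cn).$$
Apply Doob's inequality to the centered parts and the triangle inequality to the rest. This yields
$$
\mathbb E_{\mathbb P}L^*\le n^{-(1-3\nu)/6}\log^Cn,\qquad L^*=\sup_m|\log L_{m\wedge\sigma}|.\tag{8}
$$

**Step 3: the exit is unlikely.** On $\{\sigma=m\}$, we have $\|\theta_j-\theta_0\|\le2r(n)$ for all $j<m$. This condition depends only on the draws, and it implies $\Lambda_m\succeq\frac12(k_mI_{\theta_0}+\tau^{-2})$.

Under $\mathbb Q_m$ and given the draws, $\vartheta-\theta_m$ is exactly $N(0,\Lambda_m^{-1})$. Under the condition above, Assumption 1(c) and Anderson's inequality bound its mean squared norm by $Ck_m^{\nu-1}\log k_m$. Gaussian concentration then gives $\mathbb Q_m(\sigma=m)\le k_m^{-3}$, provided that the constant in $r$ is large enough. Changing measure,
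$$
\mathbb P(\sigma<\infty)\le\mathbb P(L^*>\log2)+\sum_m\mathbb P(\sigma=m,L_m\le2)\le\frac{\mathbb E_{\mathbb P}L^*}{\log2}+2\sum_mk_m^{-3}.\tag{9}
$$

**Step 4: conclusion.** For every $m$, the total variation distance between the two laws of $\vartheta$ and the first $m$ blocks is
$$\mathbb E_{\mathbb P}(1-L_m^{-1})_+\le\mathbb P(\sigma<\infty)+\mathbb E_{\mathbb P}L^*.$$
Marginalize over $\vartheta$ and let $m\to\infty$. The same bound then holds between the laws of the infinite sequence of draws under $\mathbb P$ and under the algorithm. With (8) and (9), this proves (iii).

Under $\mathbb P$, on $\{\sigma=\infty\}$, we have $\theta_\infty=\vartheta$ and $\|\theta_m-\theta_\infty\|\le r(k_m)$ for all $m$. The sequence $(\theta_m)$ is a function of the draws, and $\vartheta\sim\Gamma_0$. Statements (i) and (ii) follow after enlarging $C$. ∎

### A.2 Proof of Theorem 2

From now on, write
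$$I_*=I_{\theta_*},\qquad \Lambda=nI_*+\tau^{-2},\qquad D=n^\nu\log n,\qquad \kappa_n=n^{(3\nu-1)/2}\log^3n,$$
and let $\Gamma_*=N(0,\Lambda^{-1})$ and $J_n(\theta)=\sum_iJ(X_i;\theta)$.

We use the following result of Zhai (2018, Theorem 1.1). Let $W_1,\dots,W_n$ be i.i.d. centered vectors in $\mathbb R^N$ with $|W_i|\le K$. Then $n^{-1/2}\sum_iW_i$ is within $5\sqrt N K(1+\log n)/\sqrt n$, in quadratic Wasserstein distance, of the Gaussian law with the same covariance.

**Lemma 2.** *Let $\beta=\tau^{-2}\Lambda^{-1}\theta_*$. On a suitable probability space,*
$$
\hat\theta-\theta_*=Z-\beta+R,\qquad Z\sim N(0,nI_*\Lambda^{-2}),\qquad \Lambda[R]^{1/2}=O_P(\kappa_n).
$$
*Moreover, $\|\hat\theta-\theta_*\|=O_P(\sqrt{D/n})$.*

*Proof.* Let $S_*=\sum_is(X_i;\theta_*)$. Split $\Lambda^{-1/2}S_*$ according to whether the eigenvalues of $I_*$ are at least $n^{-2}$ or smaller.

By (2), the first part has dimension $O(n^{2\nu}\log n)$, and $|\sqrt n\Lambda^{-1/2}s|^2\le CD$. Zhai's theorem couples this part to a Gaussian vector with mean squared error $O(\kappa_n^2)$. The second part, and its Gaussian counterpart, have mean squared norm at most
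$$2\tau^2n^{-1}\operatorname{tr}\{I_*(I_*+n^{-2})^{-1}\}=O(n^{2\nu-1}\log n).$$
Thus we can construct $Z$ with $\Lambda[\Lambda^{-1}S_*-Z]=O_P(\kappa_n^2)$.

Put $v_0=\Lambda^{-1}S_*-\beta$. We have $\Lambda[\beta]\le|\theta_*|^2/\tau^2$, so $\Lambda[v_0]=O_P(D)$. The covariance of $Z$ is at most $\Lambda^{-1}$. Assumption 1(c) and (2) therefore give $\|v_0\|=O_P(\sqrt{D/n})$.

Each operator $\Lambda^{-1/2}J(X_i;\theta_*)\Lambda^{-1/2}$ is nonnegative, with trace $\int J(X_i;\theta_*)[v]\,\Gamma_*(dv)\le CD/n$. Their centered sum thus has Hilbert–Schmidt norm $O_P(D/\sqrt n)$. By Assumption 2,
$$
\pm(J_n(\theta)-nI_*)\preceq O_P(D/\sqrt n)\,\Lambda\tag{10}
$$
uniformly over $\|\theta-\theta_*\|\le\|v_0\|+C\sqrt{D/n}$.

The gradient of the negative penalized log-likelihood at $\theta_*+v_0$ is
$$\int_0^1\big(J_n(\theta_*+tv_0)-nI_*\big)v_0\,dt.$$
By (10), its $\Lambda^{-1}$-norm is $O_P(D^{3/2}/\sqrt n)=O_P(\kappa_n)$. By (10) and (2), with probability tending to one the Hessian is at least $\Lambda/2$ on the $\Lambda$-unit ball around $\theta_*+v_0$. Convexity places the minimizer within $\Lambda$-distance $O_P(\kappa_n)$ of $\theta_*+v_0$. The last claim follows from (2). ∎

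By Lemma 2 and Theorem 1, $d_{\rm TV}(\Pi_n,\Gamma_0)=O_P(\varepsilon_n)$. Let $\mu_1$ and $\mu_2$ be the laws of $v=\theta-\hat\theta$ under $\Pi_n^{\rm B}$ and $\Gamma_0$. We show that
$$
d_{\rm TV}(\mu_j,\Gamma_*)=O_P(\kappa_n),\qquad j=1,2.\tag{11}
$$

Let $\Gamma=N(0,\tau^2)$. Stationarity gives $\tau^{-2}\hat\theta=\sum_is(X_i;\hat\theta)$. By the Cameron–Martin formula, $\mu_1,\mu_2,\Gamma_*$ have $\Gamma$-densities proportional to $e^{-W_1},e^{-W_2},e^{-W_*}$, where
$$
W_1(v)=\int_0^1(1-t)J_n(\hat\theta+tv)[v]\,dt,\qquad W_2(v)=\frac n2I_{\hat\theta}[v],\qquad W_*(v)=\frac n2I_*[v].
$$
All three functions are convex and nonnegative.

Let $K=\{\|v\|\le r\}$ with $r=r(n)$, and take the constant in $r$ so large that $\Gamma_*(K/2)\ge1-n^{-3}$. With probability tending to one, $\|\hat\theta-\theta_*\|\le r$. On that event, for $v\in K$,
$$
|W_j(v)-W_*(v)|\le Cnr^3+|V(v)|,\qquad V(v)=(J_n(\theta_*)-nI_*)[v].
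$$
Here $nr^3=O(\kappa_n)$. For fixed $v\in K$, $V(v)$ is a sum of $n$ independent centered variables bounded by $Cr^2$. Hoeffding's inequality gives $\mathbb Ee^{|V(v)|}-1\le C\sqrt n\,r^2=O(\kappa_n)$. By Fubini's theorem,
$$
\int_K|e^{W_*-W_j}-1|\,d\Gamma_*=O_P(\kappa_n),\qquad \int_{K\setminus(K/2)}e^{W_*-W_j}\,d\Gamma_*=O_P(n^{-3}).
$$
Consequently, $d_{\rm TV}(\mu_j(\cdot\mid K),\Gamma_*)=O_P(\kappa_n)$ and $\log\mu_j(K)-\log\mu_j(K/2)=O_P(n^{-3})$.

It remains to bound the mass outside $K$. The measure $\mu_j$ is log-concave, so $t\mapsto\log\mu_j(\|v\|\le t)$ is concave. Hence
$$\log\mu_j(\|v\|\le n)-\log\mu_j(K)\le(2n/r)\,O_P(n^{-3})=O_P(n^{-1}).$$
With probability tending to one, $\int e^{-W_j}d\Gamma\ge\frac12\int e^{-W_*}d\Gamma\ge\frac12e^{-Cn}$, where the last step is Jensen's inequality. On that event,
$$\mu_j(\|v\|>n)\le2e^{Cn}\,\Gamma(\|v\|>n)\le4e^{Cn-n^2/C}.$$
Thus $\mu_j(K^c)=O_P(n^{-1})$, which proves (11).

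Since $\kappa_n=O(\varepsilon_n)$, the first claim of the theorem follows. The second follows from (11) and Theorem 1(iii). Contraction follows from (11), Assumption 1(c) and Lemma 2. ∎

### A.3 Proof of Theorem 3

**Reduction to a Gaussian probability.** Fix $a'\in(a,1)$. Let $G\sim\Gamma_*$, and let $t_n$ be the $(1-a')$-quantile of $q(G)$. By Theorem 1, (11) and regularity,
$$
R_n\ge t_n-n^{-\zeta}\tag{12}
$$
with probability tending to one.

Put $\sigma_n=\sup\{q(v):\Lambda[v]\le1\}$. Since $q$ does not vanish on $H$, we have $\sigma_n\ge n^{-1/2}/C$. By Hahn–Banach, $q$ dominates a linear functional whose standard deviation under $\Gamma_*$ is at least $\sigma_n/2$. Hence $t_n\ge\sigma_n/C$.

In Lemma 2, $q(R)=O_P(\sigma_n\kappa_n)$. The coverage is therefore at least
$$
\Pr\{q(u_n(Z-\beta))\le t_n\}-o(1),\qquad u_n=1+C(n^{1/2-\zeta}+\kappa_n\log n).\tag{13}
$$
The conditions $\zeta>(1+\nu)/2$ and $\nu<1/4$ give $(u_n-1)^2D\to0$.

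**Removing the factor $u_n$.** Work in an eigenbasis of $I_*$, with eigenvalues $\lambda_j>0$. Define $Z'$ to agree with $Z$ on the coordinates where $n\lambda_j\ge\tau^{-2}$, and with $u_nZ$ on the others. There are $O(D)$ coordinates of the first kind. The laws of $Z'$ and $u_nZ$ are thus within $O((u_n-1)\sqrt D)=o(1)$ in total variation. Moreover,
$$
\operatorname{Cov}Z'\preceq\big(nI_*+(u_n^2-1)\tau^{-2}\big)\Lambda^{-2}.\tag{14}
$$

**The bias.** Split $\theta_*=\theta'+\theta''$, where $\theta'$ is a fixed finite combination of eigenvectors, and split $\beta=\beta'+\beta''$ accordingly. The shift $\beta'$ moves finitely many coordinates of $Z$, each by $O(n^{-1/2})$ standard deviations. It therefore costs $o(1)$ in total variation. The probability in (13) is then $\Phi_n(u_n)+o(1)$, where
$$\Phi_n(x)=\Pr\{q(Z'-x\beta'')\le t_n\}.$$
By Anderson's inequality, $\Phi_n$ is even and nonincreasing in $|x|$.

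Suppose $\theta''\ne0$, and let $X\sim N(0,(2-u_n^2)\tau^2/|\theta''|^2)$ be independent of $Z'$. The covariance of $X\beta''$ is at most $(2-u_n^2)\tau^{-2}\Lambda^{-2}$. By (14), $\operatorname{Cov}(Z'-X\beta'')\preceq\Lambda^{-1}$. Anderson's inequality now gives, for large $n$,
$$
1-a'\le\mathbb E\Phi_n(X)\le\Phi_n(u_n)+\Pr(|X|<u_n)\le\Phi_n(u_n)+|\theta''|/\tau.
$$
If $\theta''=0$, the inequality $1-a'\le\Phi_n(u_n)$ follows directly from (14). In either case, the coverage is at least
$$
1-a'-|\theta''|/\tau-o(1).\tag{15}
$$
We can make $|\theta''|$ arbitrarily small and take $a'$ arbitrarily close to $a$. ∎

### A.4 Proof of Theorem 4

**The assumptions.** For $v=(v_1,\dots,v_p)$,
$$
\langle s(y;\theta),v\rangle=\sum_i\big\{v_i(y_{1:i})-\mathbb E_\theta[v_i\mid y_{1:i-1}]\big\},\qquad J(y;\theta)[v]=\sum_i\operatorname{Var}_\theta(v_i\mid y_{1:i-1}).
$$
The third derivative is minus a sum of conditional third cumulants. All three derivatives are bounded on the whole of $B$, which gives Assumption 1(a).

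Replacing $\theta$ by $\theta'$ changes the joint and conditional densities by a factor of at most $e^{2\|\theta-\theta'\|}$. A variance is a minimum of mean squares, so it changes by at most the same factor. This gives Assumption 1(b) and the condition on $J$ in Assumption 2. Since $\int v_i\,dx_i=0$, it also gives $I_\theta[v]\asymp\sum_i\|v_i\|_{L^2}^2$ for $\theta$ in a bounded set.

The interpolation inequality $\|g\|_\infty\le C\|g\|_{L^2}^{1-\nu}\|g\|_{H^\alpha}^\nu$ implies $\|v\|^2\le C\rho^{-\nu}(I_\theta+\rho)[v]$. Also, $H^\alpha\subset C^1$. For $G\sim N(0,(I_\theta+\rho)^{-1})$, we therefore have
$$
\operatorname{Var}G_i(x)\le C\rho^{-\nu},\qquad \operatorname{Var}(G_i(x)-G_i(x'))\le C\rho^{-1}|x-x'|^2.
$$
Dudley's bound gives $\mathbb E\|G\|^2\le C\rho^{-\nu}\log(e/\rho)$. The standard Gaussian of $H$ has paths in $C^\varsigma$ for every $\varsigma<\alpha-p/2$. This completes Assumption 1(c).

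Below, $r=r(n)$. For $\theta,\theta'$ within $O(r)$ of $\theta_*$, uniformly on $\mathcal X$,
$$
f_\theta-f_{\theta'}=f_*\langle s(\cdot;\theta_*),\theta-\theta'\rangle+O(r^2).\tag{16}
$$

We also use a bump function. Let $h=n^{-1/(2\alpha)}$ and let $x$ be an interior point. Define $v^x$ to have last component $\varphi((\cdot-x)/h)$ and all other components zero. Here $\varphi$ is smooth and compactly supported, with $\varphi(0)=1$ and $\int\varphi\,dx_p=0$. Then
$$
I_*[v^x]\le Ch^p,\qquad |v^x|^2\le Ch^{p-2\alpha},\qquad \langle s(x;\theta_*),v^x\rangle=1+O(h).\tag{17}
$$

**(i)** By (16), $d_{\rm tree}$ is regular with $q(v)=\|f_*\langle s(\cdot;\theta_*),v\rangle\|_\infty$ and any $\zeta\in((1+\nu)/2,1-\nu)$. Coverage follows from Theorem 3, and the bound on the radius from Theorem 2.

By (17), $\sigma_n\ge\delta_n/C$ uniformly over $|\theta_*|\le M$. The constants in Sections A.2 and A.3 then depend on $\theta_*$ only through $M$, apart from the treatment of $\beta'$. Taking $\theta'=0$ in (15) gives the uniform statement.

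**(ii)** Since $\nu<1/4$, we have $r(n\log^6n)=o(\delta_n/\log n)$. By Theorem 1(i), with probability tending to one, stopping changes a density draw by $o(\delta_n/\log n)$ in sup norm. As $t_n\ge\delta_n/C$, the enlarged radius is at least $t_n$ with probability tending to one. Thus (12) holds for it, and (12) is the only property of the radius used in Section A.3. The upper bound on the radius is unchanged.

**(iii)** We check that $d_c$ is regular. By Theorem 1 and (11), we may replace a draw from $\Pi_n$ by $\hat\theta+G$, with $G\sim\Gamma_*$.

Fix $1<\varsigma<\alpha-p/2$. Both $G$ and $Z$ have covariance at most $\tau^2$, so their $C^\varsigma$ norms are $O_P(1)$. The same holds for $\theta_*$, $\beta$ and $R$, whose $H$-norms are $O_P(1)$. By Hölder interpolation, both $f=f_{\hat\theta}$ and $f=f_{\hat\theta+G}$ satisfy
$$
\|f-f_*\|_\infty=O_P(r),\qquad \|\nabla(f-f_*)\|_\infty=O_P(r^{1-1/\varsigma}).\tag{18}
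$$

Since $\alpha-p/2>3$, we have $f_*\in C^3$, and $\Sigma=\{f_*=c\}$ is a compact hypersurface in the interior of $\mathcal X$. The flow of $\nabla f_*/|\nabla f_*|^2$ gives coordinates $(z,t)\in\Sigma\times[-t_0,t_0]$ on a collar of $\Sigma$. In these coordinates $f_*=c+t$, and Lebesgue measure is $w(z,t)\,dz\,dt$ with $w$ positive and $C^1$.

Let $f$ satisfy (18). With probability tending to one, $\{f\ge c\}$ agrees with $\{f_*\ge c\}$ outside the collar, and $f$ is strictly increasing in $t$ inside it. Then $f$ crosses the level $c$ along a continuous graph
$$
t_f(z)=-(f-f_*)(z,0)+O_P(r^{2-1/\varsigma}).
$$
The clusters of $f$ are therefore those of $f_*$ with displaced boundaries. Their volumes stay bounded away from zero, so the natural matching is optimal. For two such densities, or for one of them and $f_*$,
$$
d_c(f,f')=\int_\Sigma\Big|\int_{t_f(z)}^{t_{f'}(z)}w(z,t)\,dt\Big|\,dz=\int_\Sigma|f-f'|(z,0)\,w(z,0)\,dz+O_P(r^{2-1/\varsigma}).
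$$
By (16), the relevant seminorm is
$$q(v)=c\int_\Sigma|\langle s(z;\theta_*),v\rangle|\,w(z,0)\,dz,$$
which is nonzero by (17).

As $\varsigma\uparrow\alpha-p/2$, the exponent of $n^{-1}$ in the remainder tends to $(2\alpha-p-1)/(2\alpha)$. This exceeds $(1+\nu)/2$ exactly when $\alpha>3p/2+1$, which follows from $\alpha>2p$ and $p\ge2$. Hence $d_c$ is regular and Theorem 3 applies. The radius bound follows from $q(v)\le C\|v\|$.

**(iv)** Let $L(v)=\mathbb E_*[\psi\langle s,v\rangle]$. In (16), $r^2=o(n^{-1/2})$, so it suffices to study $L$. Let $(e_j,\lambda_j)$ be the eigenpairs of $I_*$. Every centered function in $L^2(F_*)$ is the sum of its martingale differences along the coordinates. It can therefore be approximated by functions $\langle s,v\rangle$ with $v\in H$. Thus the functions $\lambda_j^{-1/2}\langle s,e_j\rangle$ form an orthonormal basis of the centered functions, and $L(e_j)=\sqrt{\lambda_j}\psi_j$ with $\sum_j\psi_j^2=\sigma_\psi^2$.

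Put $\pi_j=n\lambda_j/(n\lambda_j+\tau^{-2})$, which tends to one for each $j$. By dominated convergence,
$$
n\operatorname{Var}L(G)=\sum_j\pi_j\psi_j^2\to\sigma_\psi^2,\qquad n\operatorname{Var}L(Z)=\sum_j\pi_j^2\psi_j^2\to\sigma_\psi^2,
$$
$$
\sqrt nL(\beta)=\tau^{-1}\sum_j\sqrt{\pi_j(1-\pi_j)}\,\psi_j\langle\theta_*,e_j\rangle\to0.
$$
Finally, $\sqrt n|L(R)|\le\sigma_\psi\Lambda[R]^{1/2}=o_P(1)$. Lemma 2, Theorem 1 and (11) complete the proof. ∎

### A.5 Proof of Theorem 5

**(i)** Choose of order $h^{-p}$ points $x$ whose bumps have disjoint supports, and set $\theta^x=c_1\delta_nv^x$. Since $\delta_n=h^{\alpha-p/2}$, (17) gives $|\theta^x|\le M$ for small $c_1$. The densities $f_{\theta^x}$ are pairwise at least $\delta_n/C$ apart in sup norm. The Kullback–Leibler divergence of $F_{\theta^x}^n$ from $F_0^n$ is $O(n\delta_n^2h^p)=O(1)$. By Fano's inequality, the average probability of identifying $x$ is $O(1/\log n)$. This proves (i) with $c_0=1/(3C)$.

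**(ii)** The scores are bounded in $H$, uniformly over $B$. The unpreconditioned martingale therefore converges, and $\Delta=\theta_\infty-\theta_0$ satisfies $\mathbb E|\Delta|^4\le CV_n^4$ by Burkholder's inequality. Markov's inequality gives $R_n\le CV_n=o(\delta_n)$, and (i) applies.

**(iii)** The map $\theta\mapsto\int\psi f_\theta$ has a bounded second derivative. Its gradient $w$ at $\theta_*$ is nonzero by the proof of Theorem 4(iv). Conditionally on the data,
$$\int\psi(f_{\theta_\infty}-f_{\theta_0})=\langle w,\Delta\rangle+O\big((\|\theta_0-\theta_*\|+\|\Delta\|)\|\Delta\|\big),$$
and the remainder is $o_P(V_n)$ in conditional $L^2$. Since $\theta\mapsto I_\theta[w]$ is Lipschitz,
$$\operatorname{Var}\langle w,\Delta\rangle=\sum_k\eta_{n,k}^2\,\mathbb EI_{\theta_{k-1}}[w]=(I_*[w]+o_P(1))V_n^2.$$
Injectivity of $I_*$ gives $c_\psi=I_*[w]^{1/2}>0$. ∎
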